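# Which Metrics of a Stochastic Fluid Model Have Gradients Computable from Empty and Full Periods Alone?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a single-node fluid queue, the Infinitesimal Perturbation Analysis (IPA) derivatives of loss volume and workload can be computed from the *log* of the buffer, that is, the list of its empty and full periods. This paper determines which other metrics share this property. The horizon is finite, the buffer starts empty, and the inflow and service rates are unknown and time-varying. A metric may be any functional of the traffic that satisfies a Lipschitz condition in the parameters. If the log determines its derivatives with respect to both buffer size and service rate, then the metric is a sum of time-weighted loss, time-weighted unused capacity and a peak-rate term, up to terms that depend on the traffic alone or on the parameters alone. For metrics that are $L^1$-continuous and time-invariant, only loss volume, cumulative workload and terminal buffer content remain. For inflow parameters and $L^1$-Lipschitz, differentiable metrics, the least worst-case error of a log-based estimator equals, within a factor of 14, the distance from the metric to the class of linear metrics.

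**Key words and phrases.** Stochastic Fluid Models (SFM), Infinitesimal Perturbation Analysis (IPA), nonparametric gradient estimation, lower bounds.

## 1 Introduction

On-line control of a network buffer calls for gradient estimates built from data that a switch can collect. Instantaneous flow rates are hard to measure, whereas it is easy to note when a buffer is empty and when it overflows. A main attraction of the *Stochastic Fluid Model (SFM)* is that this coarse record sometimes suffices.

Cassandras et al. [2] showed that it suffices for the derivatives of loss volume and cumulative workload with respect to buffer size. Wardi, Melamed, Cassandras and Panayiotou [6] added service-rate and inflow-rate parameters. Their six *Infinitesimal Perturbation Analysis (IPA)* estimators are unbiased and nonparametric, and none of them uses any observation other than the end points of empty and full periods. We call this record the *log*.

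Later work extended IPA to general stochastic hybrid systems [3, 4]. In that setting Yao and Cassandras [7] gave sufficient conditions under which a sample derivative needs only information available at event times, a property known as robustness. When the traffic follows a known Markov model, sensitivities can instead be computed analytically [1]. We know of no converse to the robustness results, that is, no description of all the metrics for which the log suffices.

This paper supplies such a converse for the single-node model of [6]. The metric may be an arbitrary functional of the traffic, and the estimator need not be based on IPA. Items 1 and 2 below assume a Lipschitz condition in the parameters (Assumption 2.1), of the kind used in [6] to prove unbiasedness.

1. If the log determines the derivative with respect to buffer size, then this derivative depends only on the times at which the buffer completes a passage from empty to full or from full to empty (Proposition 3.1). This still allows nonlinear metrics, such as the peak workload.

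2. If the log also determines the derivative with respect to service rate, then the metric belongs to an explicit family, and every member of that family qualifies (Proposition 4.2). Under $L^1$-continuity and time invariance, the family reduces to loss volume, cumulative workload and terminal buffer content, plus terms that depend on the traffic alone or on the parameters alone (Proposition 4.3). In this sense the list of metrics in [6] is complete.

3. For inflow parameters the obstruction is quantitative. If a metric is $L^1$-Lipschitz and differentiable, and lies at distance $d$ from the linear metrics, then the least worst-case error of a log-based estimator is between $d/14$ and $d$ (Proposition 5.1). The constants do not depend on the horizon or on the buffer size.

Item 2 is the main result. Its hypothesis concerns only two scalar parameters, yet it determines how the effect of those parameters depends on the entire traffic function. The proof uses the principle behind Hadamard's jump condition: the gradient of a continuous function cannot jump arbitrarily across a curve. The passage from estimators to pairs of indistinguishable inputs is the standard two-point argument of statistics.

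Section 2 sets up the model. Sections 3–5 treat buffer size, buffer size together with service rate, and inflow rate. Section 6 concludes, and the appendix contains two auxiliary constructions.

## 2 Stochastic Fluid Models and Their Logs

Fix a horizon $T>0$. The node has buffer size $c$, inflow rate $\alpha(t)$ and service rate $\beta(t)+\theta$. The parameter $p=(c,\theta)$ ranges over a bounded open rectangle
$$U=(c_-,c_+)\times(\theta_-,\theta_+),\qquad c_->0,$$
which may be arbitrarily small.

We call $a=\alpha-\beta$ the *traffic* and $a-\theta$ the *net rate*. A traffic is a right-continuous step function on $[0,T)$ with finitely many pieces. Since both $\alpha$ and $\beta$ may vary with time, every such function arises from nonnegative inflow and service rates. Restricting attention to step functions only weakens the hypotheses below.

The workload $x$, the loss rate $\gamma$ and the unused capacity $z$ satisfy $x(0)=0$ and, almost everywhere,
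$$\dot x=a-\theta-\gamma+z,\qquad \gamma=(a-\theta)^+\mathbf 1\{x=c\},\qquad z=(\theta-a)^+\mathbf 1\{x=0\}. \tag{2.1}$$
The loss volume is $L_V=\int_0^T\gamma\,dt$, and the cumulative workload is $L_W=\int_0^Tx\,dt$.

Write $\|\cdot\|$ for the $L^1$ norm. Two traffics $a,\tilde a$ at the same parameter satisfy
$$\|\tilde\gamma-\gamma\|+\|\tilde z-z\|\le\|\tilde a-a\|, \tag{2.2}$$
a variant of the bounds in [5]. Indeed, where $\tilde x>x$ we have $\gamma=\tilde z=0$, and symmetrically where $\tilde x<x$. Where $\tilde x=x$, at most one of the differences $\tilde\gamma-\gamma$ and $\tilde z-z$ is nonzero. Hence $\frac{d}{dt}|\tilde x-x|+|\tilde\gamma-\gamma|+|\tilde z-z|\le|\tilde a-a|$ almost everywhere, and (2.2) follows by integration.

An *empty period* is a maximal closed interval on which $x=0$, and a *full period* is one on which $x=c$. Both are called *boundary periods*. The initial empty period may be the single point $0$. We use the following terms.

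1. The *log* $\lambda(a,p)$ is the list of boundary periods, with their types and end points.
2. A *hit* is the start of any boundary period other than the initial one.
3. A hit is a *crossing* if the preceding boundary period has the opposite type, and a *return* otherwise. The crossing times are denoted by $e=(e_1<\dots<e_n)$. The buffer becomes full at $e_j$ for odd $j$ and empty for even $j$.
4. The pair $(a,p)$ is *regular* if every hit occurs before $T$ at a continuity point of $a$, and $a\ne\theta$ in the interior of every boundary period.

Regularity plays the role of the assumptions in [6] that exclude simultaneous events and guarantee sample derivatives.

Every boundary period ends at $0$, at $T$ or at a jump of $a$. If $u$ is a hit and the preceding boundary period ends at $s$, then
$$\int_s^u(a-\theta)\,dt=\kappa c, \tag{2.3}$$
where $\kappa=1$ for an upward crossing, $\kappa=-1$ for a downward crossing, and $\kappa=0$ for a return. Two facts follow.

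* Regularity persists under small changes of $p$. The types and right end points of the boundary periods stay fixed, and the hits move smoothly according to (2.3).
* For fixed $a$, the irregular parameters lie on finitely many lines, none of which has the form $c=\text{const}$.

A *metric* is any real function $L(a;p)$. In Sections 3 and 4 it is subject to the following condition.

**Assumption 2.1.** For every $N$ there is $M_N<\infty$ such that $L(a;\cdot)$ is $M_N$-Lipschitz on $U$ for every traffic $a$ with at most $N$ pieces.

**Definition 2.1.** The derivative $\partial_cL$ (or $\partial_\theta L$) is *log-computable* if it exists at every regular $(a,p)$ and depends there only on $\lambda(a,p)$ and $p$.

No continuity or measurability of this dependence is assumed.

Log-computability is necessary for nonparametric estimation from logs. Consider any procedure, possibly randomized, that sees $p$ and the logs of independent replications at $p$. Suppose that it is unbiased, or merely consistent, for the derivative of $E[L]$ under every traffic law that is regular at $p$ with probability 1 and has a bounded number of pieces. Such laws include deterministic traffic. Two regular traffics with the same log produce estimates with the same distribution, so their derivatives must agree. Conversely, if $L$ is integrable, Assumption 2.1 and dominated convergence make a log-computable derivative unbiased under all these laws.

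We next record the basic examples. A *weight* is a bounded measurable function on $(0,T)$ that is everywhere the derivative of its integral; any function continuous on $[0,T]$ qualifies. For weights $w,y$, define
$$\Lambda_{w,y}=\int_0^T(w\gamma+yz)\,dt .$$
Then $L_V=\Lambda_{1,0}$, and by (2.1),
$$L_W=\Lambda_{t-T,\,T-t}+\int_0^T(T-t)(a-\theta)\,dt,\qquad x(T)=\Lambda_{-1,1}+\int_0^T(a-\theta)\,dt. \tag{2.4}$$
The next lemma is the computation of [6] with weights inserted.

**Lemma 2.1.** $\Lambda_{w,y}$ satisfies Assumption 2.1, and both of its derivatives are log-computable. In particular,
$$\partial_c\Lambda_{w,y}=-\sum_{j\text{ odd}}w(e_j)-\sum_{j\text{ even}}y(e_j). \tag{2.5}$$

**Proof.** A boundary period $[u,v]$ contributes $\int_u^v\omega\,(a-\theta)\,dt$, where $\omega=w$ if it is full and $\omega=-y$ if it is empty. At a regular point, (2.3) gives
$$(a(u)-\theta)\,\partial_cu=\kappa,\qquad (a(u)-\theta)\,\partial_\theta u=u-s.$$
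The two derivatives of the contribution are therefore $-\kappa\,\omega(u)$ and $-(u-s)\,\omega(u)-\int_u^v\omega\,dt$. For the initial period the terms containing $\omega(u)$ are absent. These expressions depend only on the log, and their sums are bounded in terms of the number of pieces of $a$.

Solving (2.1) one piece at a time shows that $\Lambda_{w,y}$ is continuous in $p$. Since the irregular parameters lie on finitely many lines, Assumption 2.1 follows. □

## 3 Derivatives with Respect to Buffer Size

**Proposition 3.1.** Let Assumption 2.1 hold, and let $\partial_cL$ be log-computable. Then there is a function $\Phi$ such that, at every regular $(a,p)$ with crossing times $e$,
$$\partial_cL(a;p)=\Phi(e;p). \tag{3.1}$$

In words, the derivative can depend neither on the returns nor on the times at which boundary periods end.

**Proof.** Fix a regular $(a,p)$, and put $e_0=0$ and $e_{n+1}=T$. Within the $j$th *block*, which runs from $e_j$ to $e_{j+1}$, all boundary periods have the same type. Let $r<e_{j+1}$ be sufficiently close to $e_{j+1}$ if $j<n$, and let $r=T$ if $j=n$.

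We construct a traffic $b$, regular at $p$, whose log agrees with that of $a$ except that block $j$ contains the single boundary period $[e_j,r]$. We then show that $\partial_cL(b;p)=\partial_cL(a;p)$. This suffices: applying the construction to each block in turn, with common values of $r$, brings any two regular traffics with the same crossing times to the same log.

Suppose that $j$ is odd. Let $t_0$ be an interior point of the first full period of the block, and let $s$ be the end of the last one. If $j<n$, take $s<r<r'<e_{j+1}$. If $j=n$, take $r'=T$.

Define $b=\theta+1$ on $[t_0,r)$. If $j<n$, let $b$ be constant on $[r,r')$, with
$$\int_r^{r'}(b-\theta)\,dt=\int_s^{r'}(a-\theta)\,dt<0 .$$
Elsewhere let $b=a$. Then $b$ is regular at $p$ and has the required log.

For small $\varepsilon>0$, put $\theta'=\theta+\varepsilon$ and $\theta''=\theta-K\varepsilon$, where $K=1+\sup|a-\theta|$. Define
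$$a_\varepsilon=\begin{cases}\theta'+\varepsilon(a-\theta')&\text{on }[t_0,s),\\ \theta&\text{on }[s,r),\\ b&\text{elsewhere.}\end{cases}$$
We claim that, for all $c'$ in a fixed neighborhood of $c$ and all small $\varepsilon$,
$$\lambda(a_\varepsilon,(c',\theta'))=\lambda(a,(c',\theta')),\qquad \lambda(a_\varepsilon,(c',\theta''))=\lambda(b,(c',\theta'')), \tag{3.2}$$
with all four pairs regular.

At $\theta'$, the free space $c'-x$ under $a_\varepsilon$ is $\varepsilon$ times that under $a$ throughout $[t_0,s]$. On $(s,r')$ the net rate of $a_\varepsilon$ is negative. If $j<n$, the two traffics have equal integrals over $[s,r']$, so their workloads coincide from $r'$ onward. If $j=n$, the free space under $a_\varepsilon$ is at most $\varepsilon T$ after $s$, so there is no further hit. This gives the first identity.

At $\theta''$, both $a_\varepsilon$ and $b$ have positive net rate on $[t_0,r)$, and they agree elsewhere. This gives the second identity.

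By (3.2), the increment of $L$ between buffer sizes $c$ and $c'$ is the same for $a$ and $a_\varepsilon$ at $\theta'$, and the same for $b$ and $a_\varepsilon$ at $\theta''$. The number of pieces of $a_\varepsilon$ is bounded, so Assumption 2.1 allows us to let $\varepsilon\to0$. We obtain
$$L(a;c',\theta)-L(a;c,\theta)=L(b;c',\theta)-L(b;c,\theta),$$
and differentiation at $c'=c$ gives $\partial_cL(a;p)=\partial_cL(b;p)$.

For even $j$ the argument is symmetric. Use $b=\theta-1$ on $[t_0,r)$, $\theta'=\theta-\varepsilon$ and $\theta''=\theta+K\varepsilon$, and replace free space by workload. For $j=0$ take $t_0=0$. □

Buffer size alone does not force linearity. The peak workload $\max_tx(t)$ satisfies Assumption 2.1, and its derivative with respect to $c$ is $\mathbf 1\{n\ge1\}$, which is log-computable. Its derivative with respect to $\theta$ is not. If the only boundary period is $\{0\}$ and the peak is attained at a single time $t$, that derivative equals $-t$, about which the log says nothing.

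## 4 Derivatives with Respect to Buffer Size and Service Rate

This section characterizes the metrics that satisfy the following condition.

**Assumption 4.1.** Assumption 2.1 holds, and both $\partial_cL$ and $\partial_\theta L$ are log-computable.

### 4.1 Form of the Derivative with Respect to Buffer Size

**Proposition 4.1.** Under Assumption 4.1 there are weights $w,y$, independent of $p$, such that
$$\Phi(e;p)=\Phi(\emptyset;p)-\sum_{j\text{ odd}}w(e_j)-\sum_{j\text{ even}}y(e_j). \tag{4.1}$$

In words, each crossing contributes an amount that depends only on its time and its direction.

**Proof.** Every finite increasing sequence in $(0,T)$ is the crossing sequence of some traffic that is regular at $p$. For $m\in(e_n,T)$ we may therefore define the contribution of one further crossing,
$$D(e,m;p)=\Phi((e,m);p)-\Phi(e;p).$$
We will show that $D$ is unchanged by a small increase in the service rate that erases the earlier crossings.

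*Step 1: The test traffic.* Fix $e$ and $m$. If $n$ is even, put $\sigma=1$ and $e^*=\emptyset$. If $n$ is odd, put $\sigma=-1$ and $e^*=(e')$, where $e'\in(e_n,m)$ is arbitrary. Let $q$ be the smallest gap among the points $0,e_1,\dots,e_n,m,T$ and, if present, $e'$. Put
$$\tau_0=\min\{q/4,\ 1/2,\ c_-/(8T)\}.$$
Take $\tau,\Delta\in(0,\tau_0)$ such that both $p=(c,\theta)$ and $p^*=(c-\sigma\tau\Delta,\ \theta+\Delta)$ lie in $U$. Our aim is to prove that
$$D(e,m;p)=D(e^*,m;p^*). \tag{4.2}$$

Lemma A.1 provides a traffic on $[0,m-\tau)$, which we call the *prefix*. It is regular at $p$ with crossing times $e$, and regular at $p^*$ with crossing times $e^*$. For every parameter in $U$, it leaves the buffer empty (if $\sigma=1$) or full (if $\sigma=-1$) at time $m-\tau$.

For $\rho\in\{1,2\}$ and small $\delta>0$, extend the prefix to a traffic $a_{\rho,\delta}$ by
$$a_{\rho,\delta}-\theta=\begin{cases}\sigma c/\tau&\text{on }[m-\tau,m),\\ \sigma\rho&\text{on }[m,m+\delta),\\ -\sigma c/(2\tau)&\text{on }[m+\delta,m+\delta+\tau),\\ 0&\text{afterward.}\end{cases}$$

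*Step 2: The two extensions have the same log outside a thin strip.* Put $c(\nu)=c-\sigma\tau\nu$, and consider the parallelogram
$$R=\{(c',\theta+\nu):\ |c'-c(\nu)|<\eta,\ -\eta<\nu<\Delta+\eta\}.$$
Choose $0<\eta<\min\{c/8,\tau_0-\Delta\}$ so that $R\subset U$, and let $3\delta<\eta$.

At a point of $R$, measure the workload by its distance from the boundary it occupies at time $m-\tau$. Unless it is stopped at $c'$, this distance increases to $c(\nu)$ at time $m$. It then grows at speed $\rho-\sigma\nu\in(\frac12,\frac52)$ until $m+\delta$, and decreases until $m+\delta+\tau$. From then on it stays within $\eta+|\nu|T<c/4$ of $c/2$. Since $c'>3c/4$, there is no hit after $m+\delta$.

If $c'<c(\nu)$, both extensions reach the opposite boundary at the same time before $m$ and leave it at $m+\delta$. If $c'>c(\nu)+3\delta$, neither reaches it. In both cases their logs agree. Hence the Lipschitz function
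$$F=L(a_{2,\delta};\cdot)-L(a_{1,\delta};\cdot)$$
has zero gradient almost everywhere on each of these two convex subsets of $R$, and is constant on each. This is where log-computability of $\partial_\theta L$ is used. Consequently, the increment across the strip,
$$J(\nu)=F(c(\nu)+3\delta,\theta+\nu)-F(c(\nu),\theta+\nu),$$
satisfies
$$J(0)=J(\Delta). \tag{4.3}$$

*Step 3: The increment across the strip.* Let $\nu\in\{0,\Delta\}$. For $c'$ near $c(\nu)$, the prefix is regular at $(c',\theta+\nu)$; denote its crossing times by $e(c')$. When $c(\nu)<c'<c(\nu)+(\rho-\sigma\nu)\delta$, the traffic $a_{\rho,\delta}$ has one further crossing, at time
$$m_\rho(c')=m+\frac{c'-c(\nu)}{\rho-\sigma\nu}.$$
For larger $c'$ in the strip it has none. For small $\delta$, Proposition 3.1 therefore gives $J(\nu)=I_2-I_1$, where
$$I_\rho=\int_{c(\nu)}^{c(\nu)+(\rho-\sigma\nu)\delta}D\big(e(c'),m_\rho(c');c',\theta+\nu\big)\,dc'. \tag{4.4}$$

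The integrand need not be continuous, but it is a derivative. To see this, choose two further extensions $b_0,b_\rho$ of the prefix, regular at $(c(\nu),\theta+\nu)$ and independent of $\delta$. Let $b_0$ have no further crossing. Let $b_\rho$ have exactly one, at $m$, and let it equal $\theta+\sigma\rho$ near $m$. By Proposition 3.1, the integrand in (4.4) equals
$$\partial_{c'}\big[L(b_\rho;c',\theta+\nu)-L(b_0;c',\theta+\nu)\big] \tag{4.5}$$
at every $c'$ in a neighborhood of $c(\nu)$.

It follows that $I_\rho=(\rho-\sigma\nu)\,\delta D_\nu+o(\delta)$, where $D_0=D(e,m;p)$ and $D_\Delta=D(e^*,m;p^*)$. Thus $J(\nu)=\delta D_\nu+o(\delta)$. Dividing (4.3) by $\delta$ and letting $\delta\to0$ proves (4.2).

*Step 4: Conclusion.* The displacements $(-\sigma\tau\Delta,\Delta)$ form an open set $V$ that does not depend on $p$ and has $0$ in its closure. Given $p\in U$, choose $p^*\in U$ with $p^*-p\in V$. Then $p^*-p'\in V$ for all $p'$ near $p$, so (4.2) gives $D(e,m;p')=D(e,m;p)$. Hence $D(e,m;\cdot)$ is constant on $U$, for every $e$ and $m$.

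Now (4.2) reads $D(e,m)=D(e^*,m)$. For even $n$ we have $e^*=\emptyset$, and any two sequences of odd length that precede $m$ admit a common $e^*$. Thus $D(e,m)$ depends only on $m$ and on the parity of $n$. Denote it by $-w(m)$ for even $n$ and by $-y(m)$ for odd $n$. Adding the crossings one at a time gives (4.1).

The functions $w,y$ are bounded by Assumption 2.1, because sequences of at most two crossings can be produced with a fixed number of pieces. By (4.5), and since $m_\rho$ is affine, each of them is locally the pointwise derivative of a Lipschitz function. They are therefore weights. □

### 4.2 Form of the Metric

Let $\xi(a,\theta)=\inf\{t:a(t)>\theta\}$, with $\xi=T$ if there is no such $t$. This is the end of the initial empty period, and it does not depend on $c$.

**Proposition 4.2.** A metric satisfies Assumption 4.1 if and only if
$$L(a;c,\theta)=\int_0^T(w\gamma+yz)\,dt+\int_{\theta_-}^{\theta}h\big(\xi(a,\vartheta),\vartheta\big)\,d\vartheta+f(a)+g(c,\theta), \tag{4.6}$$
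where

(a) $w$ and $y$ are weights;

(b) $h$ is bounded, and each $h(\xi,\cdot)$ is everywhere the derivative of its integral;

(c) $f$ is arbitrary, and $g$ is Lipschitz and has both partial derivatives everywhere on $U$.

In words, apart from weighted loss and weighted unused capacity, only one kind of term couples the traffic to the parameters, and it is determined by the running maximum of the traffic rate. For example, $h=-\mathbf 1\{\xi<T\}$ gives the peak overload $(\max_ta(t)-\theta)^+$, up to a function of $a$.

**Proof.** At a regular point, $\xi(a,\cdot)$ is locally constant and can be read from the log. Together with Lemma 2.1, this shows that (4.6) implies Assumption 4.1.

Conversely, let Assumption 4.1 hold, and take $w,y$ from Proposition 4.1. The constant traffic $\theta_-$ keeps the buffer empty and is regular throughout $U$. Let $g(p)$ be the value of $L$ for this traffic. Then $g$ is as in (c), and $\partial_cg=\Phi(\emptyset;\cdot)$.

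The metric $L^\circ=L-\Lambda_{w,y}-g$ satisfies Assumption 4.1. By (2.5) and (4.1), $\partial_cL^\circ=0$ at all regular points. Being Lipschitz, $L^\circ$ is therefore independent of $c$, and we write it as $L^\circ(a;\theta)$.

For $\xi\in[0,T]$, let $a_{\xi,\theta}$ equal $\theta-1$ before $\xi$ and $\theta+c_-/(2T)$ from $\xi$ onward. For every $c$, this traffic is regular at $(c,\theta)$ and its only boundary period is $[0,\xi]$. Let $h(\xi,\theta)$ be the derivative of $L^\circ(a_{\xi,\theta};\cdot)$ at $\theta$. It is bounded by Assumption 2.1. The same traffic has the same log at nearby service rates, so $h(\xi,\cdot)$ is locally the derivative of $L^\circ(a_{\xi,\theta};\cdot)$. Thus (b) holds.

It remains to prove that, at every regular point,
$$\partial_\theta L^\circ(a;\theta)=h(\xi(a,\theta),\theta). \tag{4.7}$$
For fixed $a$, all but finitely many $\theta$ admit a regular $c$, so (4.6) then follows by integration.

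Two operations preserve both sides of (4.7). We may replace the traffic by another regular traffic with the same log, and we may move $c$ to another value at which the traffic is regular. If the log has no hit, (4.7) holds by log-computability and the definition of $h$. It therefore suffices to remove all hits by these operations. There are two cases.

*Case 1: The first hit is at the top of the buffer.* In each boundary period after the initial one, keep the rate unchanged for a very short time after the hit. For the rest of that period, make the net rate very small without changing its sign. This preserves $x$, the log and regularity.

In this way we can arrange that the loss in the first full period is some $\ell>0$ with $c+2\ell<c_+$, and that all later loss and unused capacity add up to less than $\ell$. Then
$$\int_\xi^t(a-\theta)=x(t)+\int_\xi^t(\gamma-z)\ \in\ (0,c+2\ell),\qquad \xi<t\le T.$$
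At buffer size $c+2\ell$, the modified traffic is regular and has no hit.

*Case 2: The first hit, $u$, is a return to $0$.* Choose $\xi<t_1<t_2<t_3<u$ and a small $\varepsilon>0$. Change the traffic on $[t_1,t_3)$ so that the workload goes linearly from $x(t_1)$ to $c-\varepsilon$ at $t_2$, and then linearly to $x(t_3)$. This preserves the log and regularity.

Now reduce the buffer size to $c-2\varepsilon$. The buffer fills inside $(t_1,t_2)$, loses the amount $\varepsilon$, and empties slightly before $u$, on the constant piece that contains $u$. From $u$ onward it behaves as it does under the original traffic at buffer size $c-2\varepsilon$, which is regular for small $\varepsilon$. We are now in Case 1. □

Neither of the two derivatives can be dropped from Assumption 4.1. The peak workload has only $\partial_c$ log-computable. The normalized workload $L_W/c$ has only $\partial_\theta$ log-computable, because its derivative with respect to $c$ involves $L_W$ itself.

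### 4.3 Loss Volume and Cumulative Workload

**Proposition 4.3.** Let Assumption 4.1 hold, and let $L(\cdot\,;p)$ be continuous in the $L^1$ norm for every $p$.

1. The representation (4.6) holds with $h=0$.
2. Suppose in addition that $L$ is *time-invariant*, in the sense that $\Phi((t,t');p)$ depends on $t$ and $t'$ only through $t'-t$. Then there are constants $k_1,k_2,k_3$ and functions $f,g$ such that
$$L(a;c,\theta)=k_1L_V+k_2L_W+k_3\,x(T)+f(a)+g(c,\theta). \tag{4.8}$$

Time invariance asks only that shifting a single lossy nonempty period in time leave the buffer-size derivative unchanged. By (2.2), (2.4) and (2.5), each of $L_V$, $L_W$ and $x(T)$ satisfies all the hypotheses.

**Proof.** By (2.2), $\Lambda_{w,y}$ is $L^1$-continuous in $a$. Subtracting (4.6) at two service rates shows that $\int_{\theta_1}^{\theta_2}h(\xi(a,\vartheta),\vartheta)\,d\vartheta$ is also $L^1$-continuous in $a$. Setting $a=\theta_+$ on $[0,\varepsilon)$ makes $\xi=0$ for all $\vartheta$. Letting $\varepsilon\to0$, we see that the integral equals $\int_{\theta_1}^{\theta_2}h(0,\vartheta)\,d\vartheta$ for every $a$. It can therefore be absorbed into $g$, which proves part 1.

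For part 2, (4.1) shows that $w(t)+y(t')$ depends only on $t'-t$. Hence
$$w(t+r)-w(t)=y(t')-y(t'+r),\qquad r>0,\quad 0<t<t'<T-r.$$
Any two values of $t$ admit a common $t'$, so both sides depend on $r$ alone. This function of $r$ is additive and bounded, and therefore equals $k_2r$ for some $k_2$. Thus
$$w(t)=k_2(t-T)+w_0,\qquad y(t)=k_2(T-t)+y_0 .$$
Now (2.4) gives (4.8), with $k_1=w_0+y_0$ and $k_3=y_0$. □

If $L$ is defined and $L^1$-continuous on the piecewise continuously differentiable traffic considered in [6], both representations extend to that class, since step functions are dense in it.

## 5 Derivatives with Respect to Inflow Rate

In this section $p$ is fixed and omitted from the notation. An inflow parameter $\zeta$ changes the traffic to $a+\zeta k$, where the step function $k$ is known to the estimator.

**Assumption 5.1.**

(a) $L$ is Lipschitz in $a$ with respect to the $L^1$ norm.

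(b) At every regular $a$, the derivative $L'(a;k)=\frac{d}{d\zeta}L(a+\zeta k)\big|_{\zeta=0}$ exists for every step function $k$ and is linear in $k$.

For instance, $\int_0^T\psi(x(t))\,dt$ satisfies this assumption when $\psi$ is continuously differentiable.

Call a metric *linear* if it has the form
$$\Lambda(a)=\int_0^T(\varphi a+w\gamma+yz)\,dt,\qquad \varphi,w,y\in L^\infty .$$
Let $d(L)$ be the infimum, over linear $\Lambda$, of the $L^1$-Lipschitz constant of $L-\Lambda$. Define also
$$\mathcal E(L)=\tfrac12\sup\big\{|L'(a;k)-L'(b;k)|:\ a,b\text{ regular with the same log},\ \|k\|\le1\big\}.$$

This is the least worst-case error of a log-based estimator, over deterministic regular traffic and directions with $\|k\|\le1$. Indeed, an estimate has the same distribution under $a$ and $b$, however many replications it uses. Its mean absolute error under one of them is therefore at least half the difference of the two derivatives. On the other hand, the midpoint of the derivatives compatible with the observed log errs by at most $\mathcal E(L)$.

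**Proposition 5.1.** Under Assumption 5.1,
$$\frac{d(L)}{14}\ \le\ \mathcal E(L)\ \le\ d(L). \tag{5.1}$$

In words, the log gives approximately correct inflow derivatives exactly when the metric is approximately linear.

**Proof.** *Lower bound.* Write $\mathcal E=\mathcal E(L)$, and identify a traffic with its triple $(x,\gamma,z)$ through $a=\theta+\dot x+\gamma-z$. The triples that occur are exactly those in which

* $x$ is continuous and piecewise linear, with values in $[0,c]$ and $x(0)=0$;
* $\gamma$ and $z$ are nonnegative step functions that vanish off $\{x=c\}$ and $\{x=0\}$, respectively.

For the log $\lambda$ of a regular traffic, let $K_\lambda$ be the set of triples in which $x=c$ on the full periods of $\lambda$, $x=0$ on its empty periods, $\gamma$ vanishes off the former, and $z$ vanishes off the latter. Lemma A.2 provides two comparisons, each with error at most $2\mathcal E\|k\|$. An increment $L(a+k)-L(a)$ between members of $K_\lambda$ may be replaced

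(i) by any other increment within $K_\lambda$ that has the same $k$, or

(ii) by $L'(b;k)$, for any regular $b$ with log $\lambda$.

Any finite family of disjoint closed intervals, labeled empty or full, is the log of a regular traffic, provided that the first is an empty period containing $0$ and the others have positive length. In particular, the supports of $\gamma$ and $z$, together with the point $0$, define such a log.

For regular $b$, Assumption 5.1 lets us represent $L'(b;\cdot)$ by a function in $L^\infty$, with norm bounded uniformly in $b$. We use three reference functions.

* $A_0$ represents a regular traffic whose only boundary period is $\{0\}$.
* $A_-$ represents a regular traffic that keeps the buffer empty.
* $A_+$ is a weak-* limit, along some sequence $s\downarrow0$, of the functions representing regular traffics $b_s$ whose boundary periods are $\{0\}$ and the full period $[s,T]$.

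Put
$$\Lambda=\int_0^T(A_0\dot x+A_+\gamma-A_-z)\,dt .$$
By (2.1), this is a linear metric up to an additive constant. We estimate the change in $L-\Lambda$ under three kinds of moves.

*Move 1: $(x,\gamma,z)\to(\tilde x,\gamma,z)$.* By (i), applied to the log defined by the supports of $\gamma$ and $z$, we may pass to the move $(x,0,0)\to(\tilde x,0,0)$. By (ii), we may replace its increment by $\int A_0(\dot{\tilde x}-\dot x)\,dt$. Thus $L-\Lambda$ changes by at most $4\mathcal E\|\dot{\tilde x}-\dot x\|$.

*Move 2: $(x,\gamma,z)\to(x,\gamma+k,z)$, with $k\ge0$.* By splitting the move, we may assume that $k$ is a positive constant on one interval $I$ and vanishes elsewhere. By (i), pass to $(x,0,0)\to(x,k,0)$.

Next let $x_s(t)=c\min\{t/s,1\}$, where $0<s\le\inf I$. Apply (i) to the log whose boundary periods are $\{0\}$ and the full period $\bar I$, and pass to $(x_s,0,0)\to(x_s,k,0)$. By (ii), replace this increment by $L'(b_s;k)$. Letting $s\downarrow0$ along the chosen sequence shows that $L-\Lambda$ changes by at most $6\mathcal E\|k\|$.

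*Move 3: $(x,\gamma,z)\to(x,\gamma,z+k)$, with $k\ge0$.* The same three comparisons apply, with the zero path in place of $x_s$ and $A_-$ in place of $A_+$. The bound is again $6\mathcal E\|k\|$.

Any two traffics are joined by such moves and their reverses:
$$(x,\gamma,z)\to(x,\gamma\wedge\tilde\gamma,z\wedge\tilde z)\to(\tilde x,\gamma\wedge\tilde\gamma,z\wedge\tilde z)\to(\tilde x,\tilde\gamma,\tilde z).$$
By (2.1) and (2.2), $\|\dot{\tilde x}-\dot x\|\le2\|\tilde a-a\|$. The total change in $L-\Lambda$ is therefore at most
$$6\mathcal E\big(\|\tilde\gamma-\gamma\|+\|\tilde z-z\|\big)+4\mathcal E\|\dot{\tilde x}-\dot x\|\le14\,\mathcal E\|\tilde a-a\| .$$

*Upper bound.* Let $\Lambda$ be linear, with $L-\Lambda$ having Lipschitz constant $d$. Let $a,b$ be regular with the same log. Write $Q_a(\zeta)=[\Lambda(a+\zeta k)-\Lambda(a)]/\zeta$ for small $\zeta>0$.

By (2.3), the perturbation moves the $i$th hit by $-\zeta S_i/r_i+O(\zeta^2)$. Here $S_i$ is the integral of $k$ from the end of the preceding boundary period to the hit, and $r_i$ is the net rate at the hit, whose sign is determined by the log. Hence
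$$Q_a(\zeta)=C+\sum_i\Omega_i(\zeta/|r_i|)+O(\zeta),$$
where $\Omega_i$ is $S_i$ times an average of $w$ or $-y$ over an interval adjacent to the hit. The constant $C$ and the bounded functions $\Omega_i$ depend only on $\Lambda$, $k$ and the log.

Average over $(\eta,\zeta_0)$ with respect to the normalized measure $d\zeta/\zeta$, and let $\eta\to0$. The scale factors $|r_i|$ disappear in the limit, so the average of $Q_a-Q_b$ tends to zero. The difference quotients of $L$ at $a$ and $b$ converge, and they differ from $Q_a$ and $Q_b$ by at most $d\|k\|$. Therefore $|L'(a;k)-L'(b;k)|\le2d\|k\|$. □

## 6 Conclusion

The estimators of [6] use nothing but the empty and full periods of the buffer, and this property nearly singles out the two metrics treated there. Within the Lipschitz class of Assumption 2.1, requiring it for both buffer size and service rate leaves only the family (4.6). Adding $L^1$-continuity and time invariance leaves (4.8), in which the only new term that couples traffic and parameters is $x(T)$, and this term is bounded by $c$ for every horizon. For inflow parameters, (5.1) measures the cost of using the log for any other metric that satisfies Assumption 5.1.

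The proofs use traffic with arbitrarily large rates and a time-varying service rate, and they concern observations made at a single operating point. They do not settle what can be estimated when the rates obey known bounds, or from the joint logs of a network of nodes.

## References

[1] A. Aksamit, M.M. O'Reilly and Z. Palmowski, "Sensitivity Analysis of Stochastic Fluid Models: Stationary and Transient Quantities with Applications", arXiv:2605.21209, 2026.

[2] C.G. Cassandras, Y. Wardi, B. Melamed, G. Sun and C.G. Panayiotou, "Perturbation Analysis for On-Line Control and Optimization of Stochastic Fluid Models", *IEEE Transactions on Automatic Control*, Vol. 47, 2002.

[3] C.G. Cassandras, Y. Wardi, C.G. Panayiotou and C. Yao, "Perturbation Analysis and Optimization of Stochastic Hybrid Systems", *European Journal of Control*, Vol. 16, 2010.

[4] A. Kebarighotbi and C.G. Cassandras, "A General Framework for Modeling and Online Optimization of Stochastic Hybrid Systems", arXiv:1203.5165, 2012.

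[5] Y. Wardi and B. Melamed, "Variational Bounds and Sensitivity Analysis of Traffic Processes in Continuous Flow Models", *Discrete Event Dynamic Systems*, Vol. 11, 249–282, 2001.

[6] Y. Wardi, B. Melamed, C.G. Cassandras and C.G. Panayiotou, "On-Line IPA Gradient Estimators in Stochastic Continuous Fluid Models", *Journal of Optimization Theory and Applications*, Vol. 115, 2002.

[7] C. Yao and C.G. Cassandras, "Perturbation Analysis of Stochastic Hybrid Systems and Applications to Resource Contention Games", *Frontiers of Electrical and Electronic Engineering in China*, Vol. 6, 453–467, 2011.

## Appendix A Two Auxiliary Constructions

**Lemma A.1.** In the notation of Step 1 of the proof of Proposition 4.1, there is a traffic on $[0,m-\tau)$ with the following properties.

(a) It is regular at $p$ with crossing times $e$, and regular at $p^*$ with crossing times $e^*$.

(b) For every parameter in $U$, the buffer at time $m-\tau$ is empty if $n$ is even and full if $n$ is odd.

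**Proof.** We make every upward crossing barely succeed at $p$, so that it fails at $p^*$. All net rates below refer to $\theta$. Choose $0<\varepsilon<q/4$ with $2c\varepsilon/q<\Delta q/4$.

For each odd $j\le n$, let the net rate be $2c/q$ on $[e_j-q/2,\ e_j+\varepsilon)$. If $j<n$, follow this by the net rate $-c/(e_{j+1}-e_j-\varepsilon)$ on $[e_j+\varepsilon,\ e_{j+1}+q/4)$. Wherever no net rate is specified, here or below, let it be $-1$.

At $p$, these pieces produce the crossings $e_1,\dots,e_n$, each at a continuity point. At $p^*$, each rise starts from an empty buffer and reaches the level
$$(2c/q-\Delta)(q/2+\varepsilon)<c-\Delta q/4<c-\tau\Delta .$$
It therefore does not fill the buffer. If $j<n$, the following descent starts lower and is steeper than at $p$, so it produces a return to $0$ inside $(e_j+\varepsilon,e_{j+1})$.

*Case 1: $n$ is even.* At both $p$ and $p^*$, the buffer is empty in a neighborhood of $m-q/2$ under the rates specified so far. On $[m-q/2,\ m-\tau)$, use a constant rate so negative that it empties the buffer for every parameter in the bounded set $U$.

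*Case 2: $n$ is odd.* Put $t_1=e'-q/2$. On $[e_n+\varepsilon,t_1)$, use the constant net rate whose integral is $-c/2$. Then $x(t_1)=c/2$ at $p$. Since $\Delta T<c/8$, we have $x(t_1)\in(c/4,c/2)$ at $p^*$.

On $[t_1,\ m-q/2)$, use the constant rate that fills the buffer exactly at time $e'$ under $p^*$. This is the only crossing at $p^*$. Under $p$ the buffer is smaller, holds more at $t_1$ and fills faster, so it has a return inside $(t_1,e')$. Finally, on $[m-q/2,\ m-\tau)$, use a constant rate large enough to fill the buffer for every parameter in $U$.

In both cases, at $p$ and at $p^*$, all hits occur at continuity points and the net rate is nonzero inside boundary periods. □

**Lemma A.2.** Let Assumption 5.1 hold, let $a_\lambda$ be a regular traffic with log $\lambda$, and let $a,\ a+k,\ b,\ b+k\in K_\lambda$. Then
$$\big|[L(a+k)-L(a)]-[L(b+k)-L(b)]\big|\le2\,\mathcal E(L)\|k\|,$$
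$$\big|L(a+k)-L(a)-L'(a_\lambda;k)\big|\le2\,\mathcal E(L)\|k\|.$$

**Proof.** The set $K_\lambda$ is convex, and on it the triple $(x,\gamma,z)$ is an affine function of the traffic. For $a\in K_\lambda$ and small $\eta>0$, the traffic $(1-\eta)a+\eta a_\lambda$ therefore has log exactly $\lambda$, and its net rate is nonzero inside the boundary periods.

At each hit $u$ of $\lambda$, replace the values of this traffic on $[u,u+\eta)$ by its left limit at $u$. Denote the result by $P_\eta a$. The left limit drives the workload into the boundary, so $P_\eta a$ still has log $\lambda$, and it is now regular.

The map $P_\eta$ is affine, and $P_\eta a\to a$ in $L^1$ as $\eta\to0$. Thus, for $0\le\zeta\le1$,
$$P_\eta(a+\zeta k)=P_\eta a+\zeta k_\eta,\qquad P_\eta(b+\zeta k)=P_\eta b+\zeta k_\eta,$$
with a common step function $k_\eta$ that tends to $k$ in $L^1$.

Every traffic on these two segments is regular with log $\lambda$. Their derivatives in the direction $k_\eta$ therefore differ from one another, and from $L'(a_\lambda;k_\eta)$, by at most $2\mathcal E(L)\|k_\eta\|$. Integrating over $\zeta$ and letting $\eta\to0$, with the aid of Assumption 5.1(a), gives both inequalities. □
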